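# Counting Representative Metrics: Last-Iterate Limits of PDHG with Scalar Variable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how the number $m$ of representative metrics limits the primal-dual hybrid gradient method in the learned variable metric (LVM) framework of Suzuki and Ono. We consider scalar metrics, objectives $f(x)+g(Lx)$ with Lipschitz $g$, and the objective error of the last iterate at a prescribed horizon $N$.

If the metric is constant on each of $m$ consecutive phases, the best worst-case error is $\Theta(N^{-1+2^{-m-1}})$, with constants independent of $m$ and $N$. Hence $\log_2\log_2N+O(1)$ phases are necessary and sufficient for the optimal order $1/N$.

For the hat basis used by LVM, we construct one instance on which the error is at least $N^{-1+2^{-m}}$ up to logarithms, even if the metrics are chosen with knowledge of the solution. An explicit untrained choice guarantees $O(N^{-1+2^{-m+1}})$. These two bounds assume that $m\ge3$ is fixed, that the time scale of the basis is proportional to $N$, and that consecutive representative metrics differ by a factor of at most $N$. The obstruction depends on the basis: with another one, two representative metrics give $O(\log^2N/N)$.

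## 1 Introduction

Many tasks in imaging and data analysis lead to the convex problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x):=f(x)+g(Lx),\tag{1}$$

where $L$ is a bounded linear operator between real Hilbert spaces. A standard solver is the primal-dual hybrid gradient (PDHG) method (Chambolle & Pock, 2011), whose speed depends strongly on its primal and dual metrics.

In LVM (Suzuki & Ono, 2026), a network reads the instance and outputs $m$ *representative metrics*. A fixed *basis* then interpolates their inverses along the iterations. Suzuki and Ono prove weak convergence for every output of the network and observe substantial acceleration with $m=5$. They give no rate, so the cost of using only a few representative metrics is left undetermined.

### 1.1 Related Work

**Rates of primal-dual splitting.** Averaged iterates of PDHG converge at the rate $O(1/N)$ (Chambolle & Pock, 2011), which is the optimal order for first-order methods (Nemirovski, 1992; Ouyang & Xu, 2021). Davis (2015) proves ergodic rates for variable metrics and last-iterate rates $o(1/\sqrt N)$ for fixed ones. Davis & Yin (2016) show that the latter is essentially tight for Douglas–Rachford splitting with a stepsize independent of $N$, even when one term is Lipschitz. Recent sharp results concern the KKT residual of ADMM (Chen et al., 2026) and Douglas–Rachford splitting with a smooth term (Liu & Hu, 2026). Adding momentum gives last-iterate rates $O(1/N)$ (Li & Lin, 2019; Tran-Dinh & Zhu, 2020).

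**Restricted schedules.** Ma & Chen (2026) bound the acceleration of gradient descent by predetermined stepsizes. Doubly exponential grids and $\log\log N$ thresholds are known for bandits with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016). We know of no earlier lower bound for a splitting method in terms of its number of metrics.

**Techniques.** Our upper bounds use the moving comparison point of Zamani & Glineur (2023), run forward in the primal variable and backward in the dual one. Our lower bounds adapt Weyl functions and Green's functions from spectral theory (Teschl, 2000). In particular, Lemma B.4 (b) is a local analogue of the formula of Carmona (1983).

### 1.2 Contributions

We address the following question. *What accuracy can $m$ representative metrics deliver in $N$ iterations, however well they are chosen?* Table 1 summarizes the answers for scalar metrics and Lipschitz $g$.

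- We determine the minimax error of $m$ constant phases up to absolute constants. The lower bound allows arbitrary phase lengths and nonmonotone stepsizes (Section 3.1).
- For the hat basis, we determine the gap between the best exponent and $1$ within a factor of two, under the conditions of Theorem 3.2. The lower bound uses a single instance, so training cannot overcome it (Section 3.2).
- We show that changing the basis reduces this polynomial loss to a logarithmic one (Section 3.3).

**Table 1.** Orders of the last-iterate objective error.

| Basis | Lower bound | Upper bound |
|---|---|---|
| Step, any $m$ | $N^{-1+2^{-m-1}}$ | $N^{-1+2^{-m-1}}$ |
| Hat, as in Theorem 3.2 | $N^{-1+2^{-m}}/\operatorname{polylog}N$ | $N^{-1+2^{-m+1}}$ |
| Geometric, $m=2$ | $1/N$ | $\log^2N/N$ |

## 2 Preliminaries

Let $\mathcal L(x,y):=f(x)+\langle Lx\mid y\rangle-g^*(y)$, so that $F=\sup_y\mathcal L(\cdot,y)$. We denote by $\mathcal C$ the class of instances $(f,g,L,x_0,y_0)$ such that:

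- $f$ is proper, lower semicontinuous and convex, and $g$ is convex and $1$-Lipschitz;
- $\|L\|\le1$ and $\|y_0\|\le1$;
- $\mathcal L$ has a saddle point $(x^\star,y^\star)$ with $\|x_0-x^\star\|\le1$.

Other bounds reduce to these by scaling. The domain of $g^*$ lies in the unit ball. We set $F^\star:=F(x^\star)$.

### 2.1 PDHG on Scalar Variable Metrics

With metrics $\tau_n\mathrm{Id}$ and $\sigma_n\mathrm{Id}$, the updates are

$$x_{n+1}=\operatorname{prox}_{\tau_nf}(x_n-\tau_nL^*y_n),\qquad y_{n+1}=\operatorname{prox}_{\sigma_ng^*}\big(y_n+\sigma_nL(2x_{n+1}-x_n)\big).\tag{2}$$

A schedule $(\tau_n,\sigma_n)_{n<N}$ of positive numbers is *admissible* if $\tau_n\sigma_n\le1$ for every $n$. When $\|L\|=1$, the spectral condition of LVM implies this inequality. The worst-case error of a schedule is

$$\mathcal E:=\sup_{\mathcal C}\,\big(F(x_N)-F^\star\big).$$

We write $\ell_n:=\sqrt{\tau_n/\sigma_n}$. Admissibility gives $\ell_n\ge\tau_n$.

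### 2.2 Schedules from Representative Metrics

For $\|L\|=1$ and a margin $\rho$, the rescaling in LVM produces representative pairs $(\tau_{\langle j\rangle},\rho^2/\tau_{\langle j\rangle})$, $1\le j\le m$. We take $\rho\in[1/2,1]$. Given a time scale $c>0$, the schedule is

$$\frac1{\tau_n}=\sum_{j=1}^m\frac{\psi_j(s_n)}{\tau_{\langle j\rangle}},\qquad\frac{\rho^2}{\sigma_n}=\sum_{j=1}^m\psi_j(s_n)\tau_{\langle j\rangle},\qquad s_n:=\frac n{n+c}.\tag{3}$$

LVM uses the *hat basis* $\psi_j(s):=\max\{1-|(m-1)s-(j-1)|,0\}$. For $\rho<1$, its convergence proof covers every nonnegative partition of unity of bounded variation. One such choice is the *step basis*, formed by the indicators of $m$ consecutive intervals. All these schedules are admissible, because a harmonic mean is at most the corresponding arithmetic mean.

## 3 Limits of Representative Metrics

### 3.1 The Step Basis

A *phase* is an interval of iterations on which $(\tau_n,\sigma_n)$ is constant. The upper bounds of this section are proved in Appendix A, and the lower bounds in Appendices B and C.

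**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for all $N\ge4$ and $m\ge1$.*

*(a) Every admissible schedule with at most $m$ phases has $\mathcal E\ge C^{-1}N^{-1+2^{-m-1}}$.*

*(b) For every $\rho\in[1/2,1]$, some schedule with at most $m$ phases and $\tau_n\sigma_n=\rho^2$ has $\mathcal E\le CN^{-1+2^{-m-1}}$.*

Thus each further phase halves the gap between the exponent and $1$. For $K\ge2$, an error of at most $K/N$ requires

$$m\ge\log_2\log_2N-\log_2\log_2(CK)-1,$$

while $m=\lceil\log_2\log_2N\rceil$ gives $O(1/N)$.

The following heuristic explains the exponent. On $F(x)=\lambda|x|$ with $\lambda\le N^{-1/2}$, PDHG is an almost undamped oscillator, and phase $j$ leaves an amplitude of about $\tau_{\langle j\rangle}$. If the stepsizes decrease, later phases move $x$ by at most $\lambda N\tau_{\langle j+1\rangle}$. A suitable $\lambda$ therefore leaves an error of about $\tau_{\langle j\rangle}^2/(N\tau_{\langle j+1\rangle})$. Balancing these terms against the initial term $1/(N\tau_{\langle1\rangle})$ and the final term $\tau_{\langle m\rangle}/\sqrt N$ gives the stated order. The main difficulty is to exclude schedules that time their switches so that the oscillations cancel.

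### 3.2 The Hat Basis

LVM selects its metrics after seeing the instance. In the next lower bound, the instance is therefore fixed first.

**Theorem 3.2.** *Fix $m\ge3$ and $\theta\ge m-1$. There is $C=C(m,\theta)$ such that the following hold for the hat basis whenever $N\ge C$, $\rho\in[1/2,1]$ and $N/\theta\le c\le N/(m-1)$.*

*(a) There is an instance in $\mathcal C$ with $\|L\|=1$, depending only on $m$ and $N$, on which*

$$F(x_N)-F^\star\ge N^{-1+2^{-m}}(\log N)^{-C}$$

*for all representative stepsizes with $1/N\le\tau_{\langle j+1\rangle}/\tau_{\langle j\rangle}\le N$ for every $j<m$.*

*(b) Set $K:=N^{2^{-m+1}}$, $\tau_{\langle j\rangle}:=K^{1-2^{j-1}}$ for $j<m$, and $\tau_{\langle m\rangle}:=\tau_{\langle m-1\rangle}$. Then $\mathcal E\le CN^{-1+2^{-m+1}}$.*

For PDHG, Suzuki and Ono take $m=5$ and let $c$ be one ninth of the training horizon. With these choices, the best exponent in the setting of Theorem 3.2 lies between $15/16$ and $31/32$. Moreover, up to logarithms, the untrained choice with $m+1$ representative metrics is as good in the worst case as any generator covered by (a) with $m$.

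### 3.3 The Role of the Basis

The polynomial loss can be removed within the framework.

**Proposition 3.3.** *Let $N\ge4$, $\tau_{\langle1\rangle}=1$, $\tau_{\langle2\rangle}=N^{-1/2}$ and $T=\lceil N/2\rceil$. Choose the monotone weights in (3) for which $\tau_n=N^{-\min\{n,T\}/(2T)}$. Then $\mathcal E\le C\log^2N/N$ for an absolute constant $C$.*

Little further improvement is possible. The classical chain construction (Nemirovski, 1992; Ouyang & Xu, 2021) applies even to coordinate-wise metrics, in the following form.

**Proposition 3.4.** *For every $N$, some instance in $\mathcal C$ has $F(x_N)-F^\star\ge1/(2N)$ for all sequences of diagonal metrics.*

## 4 Conclusion

For scalar metrics and Lipschitz $g$, we found the exact trade-off between the number of phases and the last-iterate error of PDHG. Under the conditions of Theorem 3.2, the hat basis obeys the same halving law up to one representative metric, with or without learning.

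The exact exponent for the hat basis remains open. Theorems 3.1 and 3.2 do not cover instance-adapted coordinate-wise metrics, and our upper bounds do not cover indicator functions in $g$. The experiments of Suzuki and Ono use both.

## Appendix A. Proofs of the Upper Bounds

We first show that PDHG decreases a Moreau envelope whose parameter shrinks along the iterations. A final constant phase converts this into a bound on $F$.

**Notation.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are absolute, except that they may depend on $m$ and $\theta$ in the proof of Theorem 3.2. Set $z_n:=(x_n,y_n)$ and

$$e_v(x):=\min_u\Big\{F(u)-F^\star+\frac{\|x-u\|^2}{v}\Big\},\qquad V_n:=\begin{pmatrix}\tau_n^{-1}\mathrm{Id}&-L^*\\-L&\sigma_n^{-1}\mathrm{Id}\end{pmatrix}.$$

The envelope $e_v$ is nonincreasing in $v$, with $e_{v/2}\le2e_v$ and $e_v(x_0)\le1/v$. For an admissible schedule, $V_n\succeq0$, and Young's inequality gives

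$$\frac{\|p\|^2}{2\tau_n}-\frac{\|q\|^2}{\sigma_n}\le\|(p,q)\|_{V_n}^2\le\frac{2\|p\|^2}{\tau_n}+\frac{2\|q\|^2}{\sigma_n}.\tag{4}$$

**Known results.** The optimality conditions of (2) state that $V_n(z_n-z_{n+1})$ belongs to $(\partial f(x_{n+1})+L^*y_{n+1})\times(\partial g^*(y_{n+1})-Lx_{n+1})$ (He & Yuan, 2012). Hence, for $\zeta=(u,w)\in\operatorname{dom}f\times\operatorname{dom}g^*$,

$$\begin{aligned}\mathcal L(x_{n+1},w)-\mathcal L(u,y_{n+1})&\le\langle z_n-z_{n+1}\mid z_{n+1}-\zeta\rangle_{V_n}\\&\le\tfrac12\|z_n-\zeta\|_{V_n}^2-\tfrac12\|z_{n+1}-\zeta\|_{V_n}^2.\end{aligned}\tag{5}$$

**Auxiliary lemmas.** Neither lemma uses the bound on $\|x_0-x^\star\|$, so both can be started at any iteration.

**Lemma A.1.** *Consider $T\ge1$ admissible steps with $\tau_n$ nonincreasing and $\sigma_n$ nondecreasing. For $v>0$, set $v_n:=v+\sum_{k=n}^{T-1}\tau_k$ and $b_n:=\ell_n^2(v_{n+1}^{-1}-v_n^{-1})$. Then*

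$$e_{4v}(x_T)\le e_{v_0}(x_0)+C\Big(\frac{\ell_0^2}{v_0}+\sum_{n=0}^{T-1}b_n+\sum_{n=1}^{T-1}\frac{(\tau_{n-1}-\tau_n)^2}{\tau_{n-1}}\Big).\tag{6}$$

*In particular, constant stepsizes give*

$$e_{4v}(x_T)\le e_{\tau T}(x_0)+C\ell^2/v.\tag{7}$$

*Proof.* Let $a_n:=\tau_n/v_n\in(0,1)$. Fix $u_0\in\operatorname{dom}f$ and $w_T\in\operatorname{dom}g^*$, and define

$$u_{n+1}:=(1-a_n)u_n+a_nx_{n+1},\qquad w_n:=(1-a_n)w_{n+1}+a_ny_{n+1},\qquad\zeta_n:=(u_n,w_{n+1}).$$

Since $\mathcal L$ is convex-concave,

$$\mathcal L(u_{n+1},w_{n+1})-\mathcal L(u_n,w_n)\le a_n\big(\mathcal L(x_{n+1},w_{n+1})-\mathcal L(u_n,y_{n+1})\big).$$

Applying (5) and summing, we obtain

$$\mathcal L(u_T,w_T)-F(u_0)\le\frac{a_0}2\|z_0-\zeta_0\|_{V_0}^2-\frac{a_{T-1}}2\|z_T-\zeta_{T-1}\|_{V_{T-1}}^2+\frac12\sum_{n=1}^{T-1}D_n,\tag{8}$$

where $D_n:=a_n\|z_n-\zeta_n\|_{V_n}^2-a_{n-1}\|z_n-\zeta_{n-1}\|_{V_{n-1}}^2$.

Put $p:=x_n-u_{n-1}$, $q:=y_n-w_n$ and $q':=y_n-w_{n+1}$. Then $x_n-u_n=(v_n/v_{n-1})p$, $\|q\|,\|q'\|\le2$ and $\|q'-q\|\le2a_n$. Expanding gives

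$$D_n=-\frac{\tau_{n-1}}{v_{n-1}^2}\|p\|^2-\frac{2}{v_{n-1}}\langle Lp\mid\tau_nq'-\tau_{n-1}q\rangle+\frac{\ell_n^2}{v_n}\|q'\|^2-\frac{\ell_{n-1}^2}{v_{n-1}}\|q\|^2.$$

The first two terms sum to at most

$$\frac{\|\tau_nq'-\tau_{n-1}q\|^2}{\tau_{n-1}}\le8\tau_na_n^2+\frac{8(\tau_{n-1}-\tau_n)^2}{\tau_{n-1}},$$

and $\tau_na_n^2\le b_n$ because $\tau_n\le\ell_n$. The last two terms sum to at most $8b_n+4b_{n-1}$, because $\ell_n\le\ell_{n-1}$.

By (4), the two boundary terms in (8) sum to at most

$$\frac{\|x_0-u_0\|^2+4\ell_0^2}{v_0}-\frac{\|x_T-u_T\|^2}{4v}+\frac{2\ell_{T-1}^2}{v}.$$

Moreover, $\ell_{T-1}^2/v\le\ell_0^2/v_0+\sum_nb_n$. The point $u_T$ does not depend on $w_T$. Taking the supremum over $w_T$ and then minimizing over $u_0$ proves (6). For constant stepsizes, $\sum_nb_n$ telescopes, which gives (7). ∎

**Lemma A.2.** *After $T\ge2$ steps with constant admissible stepsizes,*

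$$F(x_T)-F^\star\lesssim\varepsilon:=e_{\tau T}(x_0)+\frac1{\sigma\sqrt T}.$$

*Proof.* Continue the iteration beyond $T$ with the same metric $V$. Set $H:=\lceil\sqrt T\rceil$, $k:=\lceil T/2\rceil$ and $d_n:=z_n-z_{n+1}$.

For $n\in\{k,T\}$, (7) gives $e_{\tau H}(x_n)\lesssim\varepsilon$. By (4) and $1/\sigma\le H\varepsilon$, there are points $u_n$ with

$$F(u_n)-F^\star\lesssim\varepsilon,\qquad\sup_{\|w\|\le1}\|z_n-(u_n,w)\|_V^2\lesssim H\varepsilon.\tag{9}$$

For $\zeta=(u_k,y^\star)$, the left side of (5) is at least $F^\star-F(u_k)$. Each step therefore increases $\|z_n-\zeta\|_V^2$ by at most $C\varepsilon$. It follows that $\|z_{k+h}-z_k\|_V\le\Delta:=C\sqrt{H\varepsilon}$ for $0\le h\le H$.

Add the first inequality of (5) at step $n$ with $\zeta=z_{n+h+1}$ to the one at step $n+h$ with $\zeta=z_{n+1}$. This yields

$$\|z_{n+h+1}-z_{n+1}\|_V^2+\|d_{n+h}-d_n\|_V^2\le\|z_{n+h}-z_n\|_V^2.$$

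Taking $h=1$ shows that $\|d_n\|_V$ is nonincreasing. Next, let $\bar d_n:=H^{-1}\sum_{h=0}^{H-1}d_{n+h}$. Taking $h=H$ gives $\|\bar d_n\|_V\le\Delta/H$ for $n\ge k$. Summing over $n$ and using Jensen's inequality gives $\sum_{n\ge k}\|\bar d_n-d_n\|_V^2\le\Delta^2$. Hence

$$\|d_{T-1}\|_V\le\frac\Delta H+\frac{\Delta}{\sqrt{T-k}}\lesssim\sqrt{\varepsilon/H}.$$

Finally, apply the first inequality of (5) at step $T-1$ with $\zeta=(u_T,w)$ and take the supremum over $w$. The Cauchy–Schwarz inequality and (9) give $F(x_T)-F(u_T)\lesssim\varepsilon$. ∎

**Proof of Theorem 3.1 (b).** We may assume $2^{m+1}\le N$, since the largest such $m$ already has $N^{2^{-m-1}}\le3$. Set $K:=N^{2^{-m-1}}$ and $\tau_{\langle j\rangle}:=4^{-j}K^{1-2^j}$. Give phase $j\ge2$ the length $T_j:=\lfloor2^{-j}N\rfloor$, and give phase $1$ the remaining $T_1\ge N/2$ iterations.

Apply (7) with $4v=\tau_{\langle j+1\rangle}T_{j+1}$ to each phase $j<m$, and Lemma A.2 to phase $m$. Then

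$$\mathcal E\lesssim\frac1{\tau_{\langle1\rangle}T_1}+\sum_{j<m}\frac{\tau_{\langle j\rangle}^2}{\tau_{\langle j+1\rangle}T_{j+1}}+\frac{\tau_{\langle m\rangle}}{\sqrt{T_m}}\lesssim\frac KN\Big(2+\sum_{j\ge1}2^{-j}\Big).\qquad∎$$

**Proof of Theorem 3.2 (b).** For $j<m$, let $B_j$ be the set of $n<N$ with $t:=(m-1)s_n-(j-1)\in[0,1)$. The assumption on $c$ gives $s_{n+1}-s_n\asymp1/N$ and $|B_j|\asymp N$. On $B_j$,

$$\frac1{\tau_n}=\frac{1-t}{\tau_{\langle j\rangle}}+\frac t{\tau_{\langle j+1\rangle}},\qquad\frac{\rho^2}{\sigma_n}=(1-t)\tau_{\langle j\rangle}+t\tau_{\langle j+1\rangle}.\tag{10}$$

The chosen stepsizes satisfy $\tau_{\langle j\rangle}\le1$, $\tau_{\langle j\rangle}^2\le K\tau_{\langle j+1\rangle}$ and $\tau_{\langle j\rangle}\le N\tau_{\langle j+1\rangle}$.

Apply (6) to $B_1\cup\dots\cup B_{m-2}$ with $4v=\tau_{\langle m\rangle}|B_{m-1}|$. Since $v_0\gtrsim N/K$, the terms $e_{v_0}(x_0)$ and $\ell_0^2/v_0$ are $O(K/N)$. We bound the two sums on each $B_j$.

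- If $t\le1/2$, then $\ell_n^2\lesssim\tau_{\langle j\rangle}^2$ and $v_{n+1}\gtrsim N\tau_{\langle j+1\rangle}$. By telescoping, these $b_n$ sum to $O(K/N)$.
- Suppose that $t>1/2$ and that $k$ iterations of $B_j$ follow $n$. Then $\tau_n\le2\tau_{\langle j+1\rangle}$, $1-t\lesssim(k+1)/N$ and $v_{n+1}\ge k\tau_{\langle j+1\rangle}$. Hence $\ell_n^2\lesssim v_{n+1}/N+\tau_{\langle j+1\rangle}^2$. Since also $v_{n+1}\gtrsim N\tau_{\langle j+2\rangle}$, these $b_n$ sum to $O((\log(v_0/v)+K)/N)=O(K/N)$.
- We have $(\tau_{n-1}-\tau_n)/\tau_{n-1}=\tau_n(\tau_n^{-1}-\tau_{n-1}^{-1})\lesssim\tau_{\langle j\rangle}/(N\tau_{\langle j+1\rangle})$, and the differences $\tau_{n-1}-\tau_n$ sum to at most $2\tau_{\langle j\rangle}$. The last sum in (6) is therefore $O(K/N)$.

On $B_{m-1}$ the primal stepsize is the constant $K/\sqrt N$. Lemma A.2 now gives $\mathcal E\lesssim K/N$. ∎

**Proof of Proposition 3.3.** Apply (6) to the first $T$ steps with $4v=\tau_{\langle2\rangle}(N-T)$. We have $\ell_n^2\le4\tau_n$ and $1-\tau_{n+1}/\tau_n\le\log N/N$. Summing the geometric series gives $v_{n+1}\gtrsim\tau_nN/\log N$. Hence

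$$\sum_nb_n\lesssim\frac{\log N}N\sum_n\frac{\tau_n}{v_n}\le\frac{\log N}N\log\frac{v_0}v\lesssim\frac{\log^2N}N.$$

The other terms in (6) are $O(\log N/N)$. Lemma A.2, applied to the remaining steps, completes the proof. ∎

## Appendix B. Oscillations on Scalar Instances

This section shows that, for any admissible schedule, cancellation is unlikely at a random frequency.

**Notation.** The *scalar instance* has $\mathcal X=\mathcal Y=\mathbb R$, $f=0$, $g=|\cdot|$ and $L=\lambda$. Its dual update clips to $[-1,1]$. Without clipping, (2) becomes

$$z_{n+1}=M_nz_n,\qquad M_n:=\begin{pmatrix}1&-\tau_n\lambda\\\sigma_n\lambda&1-2\kappa_n\lambda^2\end{pmatrix},\qquad\kappa_n:=\tau_n\sigma_n\le1.\tag{11}$$

From now on, $z_n=(x_n,y_n)$ denotes this *linear trajectory*, started from $z_0=(1,0)$ or $z_0=(0,1)$. The word *error* refers to the actual algorithm at iteration $N$.

Fix $0<\eta\le1/(10\sqrt N)$, and let $\mathbb D:=\{\lambda\in\mathbb C:|\lambda|<3\eta,\ \operatorname{Im}\lambda>0\}$. For a *block* of steps $B=\{a,\dots,b-1\}$, let $\tau(B)$ and $\sigma(B)$ be the sums of its stepsizes. We call $B$ *short* if $\eta^2\tau(B)\sigma(B)\le1/24$. We call it *flat* if $\ell_n$ is monotone on $B$ and varies by a factor of at most $2$. Set $S_n:=\sum_{k=n}^{N-1}\tau_k$.

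Two elementary facts hold for $\lambda\in[\eta,2\eta]$. First, $\det M_n=1-\kappa_n\lambda^2$, so every product of at most $N$ of these matrices has determinant in $[0.9,1]$. Second, in the coordinates $(x/\ell_n,y)$, the matrix $M_n$ has rows $(1,-\epsilon)$ and $(\epsilon,1-2\epsilon^2)$, where $\epsilon=\lambda\sqrt{\kappa_n}$. With $|z|_n^2:=x^2/\ell_n^2+y^2$, this gives

$$(1-2\lambda^2)|z_n|_n\le|z_{n+1}|_n\le(1+3\lambda^2)|z_n|_n.\tag{12}$$

**Known results.** A nonnegative harmonic function dominates the integral of its boundary values against harmonic measure (Garnett & Marshall, 2005). The harmonic measure of $\mathbb D$ at $i\eta$ has a positive continuous density on $[\eta,2\eta]$, which is $\gtrsim1/\eta$ by scaling. Hence, if $\phi$ is rational, has no pole in $\mathbb D$ and satisfies $\operatorname{Im}\phi\ge0$ there, then

$$\mathbb E\operatorname{Im}\phi(\lambda)\lesssim\operatorname{Im}\phi(i\eta)\qquad\text{for }\lambda\text{ uniform on }[\eta,2\eta].\tag{13}$$

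**Auxiliary lemmas.** The first lemma makes (13) applicable to PDHG.

**Lemma B.1.** *Let $\lambda\in\mathbb D$ and $(x,y)\in\mathbb C^2\setminus\{0\}$, and let $(x',y')$ be its image under $M_n$. If $\operatorname{Im}(y\bar x)\ge0$, then $\operatorname{Im}(y'\bar x')>0$.*

*Proof.* Drop the index $n$ and write $\lambda=\xi+i\nu$. Direct expansion gives

$$\begin{aligned}\operatorname{Im}(y'\bar x')={}&(1-\kappa\xi^2+3\kappa\nu^2)\operatorname{Im}(y\bar x)\\&+\nu\big[\sigma|x|^2-4\kappa\xi\operatorname{Re}(y\bar x)+\tau(1+2\kappa|\lambda|^2)|y|^2\big].\end{aligned}$$

Since $4\kappa\xi^2<1$, the first coefficient is positive and the bracket is positive definite. ∎

Thus $-x_n/y_n$ maps $\mathbb D$ into the upper half-plane for $n\ge1$. At $\lambda=i\eta$, the trajectory is a fixed multiple of $(X_n,iY_n)$, where

$$X_{n+1}=X_n+\tau_n\eta Y_n,\qquad Y_{n+1}=Y_n+\sigma_n\eta(2X_{n+1}-X_n)$$

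are nonnegative and nondecreasing. At this point $-x_n/y_n=ir_n$, where $r_n:=X_n/Y_n$ and $r_0\in\{0,\infty\}$.

For a fixed $n\ge1$, let $\tilde z_k$, $k\le n$, solve (11) backward from $\tilde z_n=(ir_n,1)$. By the contrapositive of Lemma B.1, $\tilde x_k/\tilde y_k$ also maps $\mathbb D$ into the upper half-plane. We write its value at $i\eta$ as $i\tilde r_k$.

**Lemma B.2.** *Let $B=\{a,\dots,b-1\}$ and $a\le k\le b\le n$. Set $\beta_B:=\min\{\min_B\ell,\ \eta\tau(B)\}$. Then*

$$r_b\ge\frac{\beta_B}2,\qquad r_k+\tilde r_k\ge\frac{\beta_B}2,\qquad\frac1{r_b}\ge\frac12\min\Big\{\frac1{\max_B\ell},\ \eta\sigma(B)\Big\}.$$

*Proof.* One step maps $r$ to

$$R(r):=\frac{r+\tau\eta}{1+2\kappa\eta^2+\sigma\eta r},$$

which is increasing on $[0,\infty]$. If $r\le\ell/2$, then $\sigma r^2\le\tau/4$ and $\sigma\eta r\le1/20$, so

$$R(r)-r=\frac{\eta(\tau-\sigma r^2-2\kappa\eta r)}{1+2\kappa\eta^2+\sigma\eta r}\ge\frac{\tau\eta}2.$$

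By induction, $r_k\ge\frac12\min\{\min_B\ell,\ \eta\sum_{a\le l<k}\tau_l\}$.

One backward step maps $\tilde r$ to $((1+2\kappa\eta^2)\tilde r+\tau\eta)/(1+\sigma\eta\tilde r)\ge R(\tilde r)$. The same induction therefore bounds $\tilde r_k$, with the sum taken over $k\le l<b$. These two bounds give the first two claims. The forward map of $1/r$ equals the backward map with $\tau$ and $\sigma$ exchanged, which gives the third. ∎

**Lemma B.3.** *If $B=\{a,\dots,b-1\}$ is short or flat and $\lambda\in[\eta,2\eta]$, then*

$$\max_{a\le k\le b}|y_k|\lesssim|y_b|+|x_b|/r_b.$$

*Proof.* Let $\hat x$ and $\hat y$ be the maxima of $|x_k|$ and $|y_k|$ over $a\le k\le b$. Summing the updates gives

$$\hat x\le|x_b|+\lambda\tau(B)\hat y,\qquad\hat y\le|y_b|+3\lambda\sigma(B)\hat x.$$

If $B$ is short, these imply $\hat y\le2|y_b|+12\eta\sigma(B)|x_b|$. Since $X_{k+1}\ge X_b-\eta\tau(B)Y_b$ for $k\in B$, we also have $Y_b\ge\eta\sigma(B)X_b-Y_b/24$. Thus $\eta\sigma(B)\le2/r_b$, and the claim follows.

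If $B$ is flat and not short, put $\ell:=\ell_{b-1}$. From $\tau(B)\le4\ell^2\sigma(B)$ we get $\eta\sigma(B)\ge1/(10\ell)$, so Lemma B.2 gives $1/\ell\lesssim1/r_b$. By (12) and flatness, $\hat y\lesssim|y_b|+|x_b|/\ell$. ∎

**Lemma B.4.** *Let $\lambda$ be uniform on $[\eta,2\eta]$, let $\delta\in(0,1)$, and let $B,k,n$ be as in Lemma B.2. Each of the following holds with probability at least $1-C\delta$.*

*(a) $\delta r_n|y_n|\le|x_n|\le\delta^{-1}r_n|y_n|$.*

*(b) $\delta\beta_Br_ny_k^2\le x_n^2+r_n^2y_n^2$.*

*Proof.* (a) Let $h:=-x_n/y_n$ and $\phi:=-1/(h+i\delta r_n)$. Then $\operatorname{Im}\phi(i\eta)\le1/r_n$. At real points with $|h|\le\delta r_n$, we have $\operatorname{Im}\phi\ge1/(2\delta r_n)$. By (13), these points have probability $O(\delta)$. The same argument for $-1/h$ gives the other inequality.

(b) The case $k=0$, $y_0=0$ is trivial. Otherwise let

$$\phi:=-\Big(\frac{\tilde x_k}{\tilde y_k}-\frac{x_k}{y_k}\Big)^{-1}.$$

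This function maps $\mathbb D$ into the upper half-plane, and $\operatorname{Im}\phi(i\eta)=1/(r_k+\tilde r_k)\le2/\beta_B$.

For real $\lambda$, let $d:=\det(M_{n-1}\cdots M_k)\in[0.9,1]$. Between times $k$ and $n$, both $\operatorname{Im}(\tilde x\,\overline{\tilde y})$ and $\tilde xy-x\tilde y$ are multiplied by $d$. Therefore

$$\operatorname{Im}\phi(\lambda)=\frac{y_k^2\operatorname{Im}(\tilde x_k\overline{\tilde y_k})}{|\tilde x_ky_k-x_k\tilde y_k|^2}=\frac{d\,r_ny_k^2}{x_n^2+r_n^2y_n^2}.$$

Now (13) and Markov's inequality give (b). ∎

We finally return to the actual algorithm. We say that $\lambda$ *has amplitude $A\in(0,1]$ at time $n$* if $|x_n|\ge A\max_{k\le n}|y_k|$ for both initial vectors.

**Lemma B.5.** *Suppose that $\lambda\in[\eta,2\eta]$ has amplitude $A$ at time $n$. Then one of the two initial vectors $z_0$ has the following property. If $\mu:=\max\{1,\max_{k\le n}|y_k|\}$ and $1/(2\mu)\le\alpha\le1/\mu$, the scalar instance started from $\alpha z_0$ belongs to $\mathcal C$ and has error at least $\eta(A/4-2\eta S_n)$.*

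*Proof.* The determinant bound shows that $\max\{|x_n|,|y_n|\}\ge1/2$ for one of the two initial vectors. For this vector, $|x_n|\ge A\mu/2$. The actual iterates equal $\alpha z_k$ for $k\le n$, since no clipping occurs. Afterward, the dual iterates remain in $[-1,1]$, so the primal iterate moves by at most $\lambda S_n$. ∎

## Appendix C. Proofs of the Lower Bounds

**Proof of Proposition 3.4.** On $\mathbb R^N$, let $(Lu)_i:=(u_i-u_{i-1})/2$ with $u_0:=0$. Set $x^\star:=N^{-1/2}(1,\dots,1)$, $f:=0$ and $g:=N^{-1/2}\|\cdot-Lx^\star\|_1$, and start from zero.

By induction, for any diagonal metrics, the $n$th dual iterate is supported on the first $n$ coordinates and the $n$th primal iterate on the first $n-1$. The output $u$ therefore has $u_N=0$. The entries of $L(u-x^\star)$ then sum to $-1/(2\sqrt N)$, so $F(u)\ge1/(2N)$. ∎

**Proof of Theorem 3.1 (a).** We may assume that there are exactly $m$ phases, ending at $n_1<\dots<n_m=N$. Set $n_0:=0$, $t_j:=S_{n_j}/N$ and $K:=2N\mathcal E$. Proposition 3.4 gives $K\ge1$, and we may assume $2K\le N$.

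Let $1/N\le\eta\le1/(10\sqrt N)$ and $1\le j\le m$. For a suitable $\delta\asymp1/j$, some $\lambda$ satisfies Lemma B.4 (a) at $n_1,\dots,n_j$ for both initial vectors. Each phase is flat, so applying Lemma B.3 to the first $j$ phases gives

$$\max_{k\le n_j}|y_k|\le(Cj)^j|y_{n_j}|.$$

Lemma B.2, $\ell\ge\tau$ and $\eta\ge1/N$ give $r_{n_j}\ge(t_{j-1}-t_j)/2$. Thus $\lambda$ has amplitude $\min\{1,t_{j-1}-t_j\}/\Gamma_j$ at time $n_j$, where $\Gamma_j:=(Cj)^{j+1}$. With $\Omega:=N\eta$, Lemma B.5 yields

$$\frac K2\ge\frac{\Omega\min\{1,t_{j-1}-t_j\}}{4\Gamma_j}-2\Omega^2t_j\qquad\text{for }1\le\Omega\le\frac{\sqrt N}{10}.\tag{14}$$

Define $\Omega_0:=2K$ and $\Omega_j:=32\Gamma_j\Omega_{j-1}^2$. The scalar instance with $\lambda=2K/N$, started from $(1,0)$, has error at least $(2K/N)(1-2Kt_0)$. Hence $t_0\ge K/\Omega_0^2$.

Since $t_m=0$, there is a first $j\ge1$ with $t_j<K/\Omega_j^2$. For this $j$,

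$$\min\{1,t_{j-1}-t_j\}\ge\frac K{2\Omega_{j-1}^2}.$$

If $\Omega_j\le\sqrt N/10$, then (14) with $\Omega=\Omega_j$ gives $K/2\ge4K-2K$, a contradiction. Therefore $\Omega_m\ge\Omega_j>\sqrt N/10$. On the other hand,

$$\Omega_m^{2^{-m}}=2K\prod_{j=1}^m(32\Gamma_j)^{2^{-j}}\lesssim K,$$

because the infinite product converges. Hence $K\gtrsim N^{2^{-m-1}}$. ∎

**Proof of Theorem 3.2 (a).** We write $a\lessapprox b$ for $a\le(\log N)^Cb$ with $C=C(m,\theta)$, and take $N$ large.

*Step 1: the instance.* Consider independent random variables $\lambda$, $\alpha$ and $z_0$. Let $\log\lambda$ be uniform on $[-\log N,0]$, let $\log\alpha$ be uniform on $[-2m\log N,0]$, and let $z_0$ be uniform on $\{(1,0),(0,1)\}$.

Let $\mathcal X=\mathcal Y$ be the $L^2$ space of this distribution. Take $f=0$ and $g=\|\cdot\|_{L^1}$, let $L$ be multiplication by $\lambda$, and start from $\alpha z_0$. This instance belongs to $\mathcal C$ and has $\|L\|=1$. PDHG acts pointwise on it, so its error is the mean error of the scalar instances.

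Fix representative stepsizes as in the statement, and let $K$ be the maximum of $1$ and $N$ times the error. It suffices to prove $N\lessapprox K^{2^m}$.

*Step 2: estimates on the intervals.* Let $B_j$ be the intervals in (10), and let $n_j$ be the time at which $B_j$ ends. Let $\underline\tau_j\le\overline\tau_j$ be the two numbers $\tau_{\langle j\rangle},\tau_{\langle j+1\rangle}$, and set $q_j:=\overline\tau_j/\underline\tau_j\le N$.

On $B_j$, the quantities $\tau_n$, $\rho^2/\sigma_n$ and $\rho\ell_n$ are monotone and lie in $[\underline\tau_j,\overline\tau_j]$. At distance $k\ge1$ from the iteration of $B_j$ where $\tau_n$ is largest, (10) gives $\tau_n\lesssim N\underline\tau_j/k$. The analogous bound holds for $\sigma_n$. Since $q_j\le N$, we obtain

$$N\underline\tau_j\lesssim\tau(B_j)\lessapprox N\underline\tau_j,\qquad N/\overline\tau_j\lesssim\sigma(B_j)\lessapprox N/\overline\tau_j.\tag{15}$$

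Let $1/N\le\eta\le1/(10\sqrt N)$. Lemma B.2 gives $\beta_{B_j}\gtrsim\underline\tau_j$ and $\underline\tau_j\lesssim r_{n_j}\lesssim\overline\tau_j$.

Split each $B_j$ into $O(\log N)$ flat blocks. Apply Lemma B.4 with $\delta\asymp(\log N)^{-2}$ to all pairs $k\le n$ of their right endpoints and to both initial vectors. In part (b), take for $B$ the whole interval $B_i$ containing the flat block that ends at $k$. By a union bound, all these events hold for at least half of the $\lambda\in[\eta,2\eta]$. We call such $\lambda$ *good*.

Let $W_i$ be the maximum of $|y_k|$ over $B_i\cup\{n_i\}$. For good $\lambda$ and $i\le j$, Lemmas B.3 and B.4 give $\underline\tau_iW_i^2\lessapprox|x_{n_j}y_{n_j}|$. Combining this with Lemma B.4 (a) and the bounds on $r_{n_j}$, we get

$$W_i^2\lessapprox\frac{x_{n_j}^2}{\underline\tau_i\underline\tau_j}\quad(i\le j),\qquad W_i^2\lessapprox q_i\,y_{n_i}^2.\tag{16}$$

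If $B_i$ is short, Lemmas B.3 and B.4 (a) give the stronger bound

$$W_i\lessapprox|y_{n_i}|.\tag{17}$$

If $B_i$ is not short, then $q_i\lessapprox(N\eta)^2$ by (15). The constants in this step do not depend on $\eta$.

*Step 3: from amplitudes to the error.* We will use the inequality

$$K\gtrsim(\log N)^{-2}N\eta\,(A/4-2\eta S_n).\tag{18}$$

It holds with $n=0$ and $A=1$, by considering the points with $z_0=(1,0)$, $\alpha\ge1/2$ and $\lambda\in[\eta,2\eta]$.

Let $\Lambda$ be a sufficiently large power of $\log N$. If $\Lambda K>\sqrt N/10$, we are done. Otherwise, (18) with $N\eta=\Lambda K$ forces $\eta S_0\ge1/16$. Writing $t_j:=\min\{1,\underline\tau_j\}$, we conclude from (15) that some $j_0$ satisfies $1/t_{j_0}\lessapprox K$.

In particular, $\underline\tau_{j_0}\ge1/N$, and so $\ell_0\ge N^{1-m}$. Together with (12) and $q_j\le N$, this shows that $\mu\le2N^{2m-2}$ in Lemma B.5. The interval $[1/(2\mu),1/\mu]$ therefore lies in the range of $\alpha$ and has probability $\asymp1/\log N$. The good $\lambda$ have probability $\gtrsim1/\log N$ as well. By Lemma B.5, (18) holds whenever all good $\lambda$ have amplitude $A$ at time $n$.

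*Step 4: a potential that at most squares.* We maintain disjoint sets $J,J'\subset\{1,\dots,m-1\}$, with every element of $J'$ smaller than $j:=\max J$. Assign each $l\in J'$ to the first element of $J$ that exceeds it, and set

$$Z:=\max_{i\in J}\ \frac1{t_i}\prod_{l\text{ assigned to }i}q_l,\qquad\Phi:=\frac{K^2Z}{t_j}.$$

Initially $J=\{j_0\}$ and $J'=\emptyset$, so $\Phi\lessapprox K^4$.

We stop if $\Lambda\sqrt\Phi>\sqrt N/10$. Otherwise we set $N\eta:=\Lambda\sqrt\Phi$ and add one new index, as follows.

- Suppose that some $l<j$ outside $J\cup J'$ has $B_l$ not short. Then $q_l\lessapprox\Phi$. We add $l$ to $J'$, and the new potential is at most $q_l\Phi\lessapprox\Phi^2$.

- Suppose instead that all these intervals are short. Since $|y_{n_l}|\le W_{l+1}$, we can chain (17) and the second bound in (16) from any interval to the next element of $J$. The first bound in (16) then gives $\max_{k\le n_j}y_k^2\lessapprox(Z/t_j)x_{n_j}^2$. Hence all good $\lambda$ have amplitude $A=K/(\Lambda_0\sqrt\Phi)$ at time $n_j$, where $\Lambda_0$ is a power of $\log N$ independent of $\Lambda$.

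  Since $N\eta A=K\Lambda/\Lambda_0$, inequality (18) forces $\eta S_{n_j}\ge A/16$ when $\Lambda$ is large enough. By (15), some $j'>j$ satisfies $1/t_{j'}\lessapprox\Phi/K$. We add $j'$ to $J$. No index is assigned to $j'$, and $Z\le\Phi/K$. The new potential is therefore $K^2\max\{Z,1/t_{j'}\}/t_{j'}\lessapprox\Phi^2$.

At most $m-2$ indices can be added, so the process stops. At that point,

$$N\lessapprox\Phi\lessapprox(K^4)^{2^{m-2}}=K^{2^m}.\qquad∎$$
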